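# Expectation Propagation Lower Bounds the Partition Function of Continuous Ferromagnets in the GHS Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe approximation never overestimates the partition function of an attractive graphical model, but it is difficult to compute when the variables are continuous. Ruozzi (2017) asked whether expectation propagation (EP), the usual substitute, has the same property. We prove that Gaussian EP does for continuous ferromagnets in the Griffiths–Hurst–Sherman (GHS) class. These models have nonnegative bilinear couplings, nonnegative fields, and even site potentials whose derivatives are convex on the positive half-line. They include multimodal models such as the $\varphi^4$ model. The bound holds on every graph, at every coupling strength, and at every fixed point, including those that break symmetry. The class is sharp among even $C^3$ potentials with second derivative bounded below: after a quadratic is added, any such potential outside the class yields a two-variable counterexample. Fields of mixed sign also yield one, so attraction alone is not sufficient.

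## 1 INTRODUCTION

An approximation to a partition function is much more useful when the sign of its error is known. For attractive graphical models, the Bethe approximation is a lower bound. This was conjectured for binary pairwise models by Sudderth et al. (2007), proved by Ruozzi (2012), and extended to continuous variables by Ruozzi (2017). In the continuous case, however, the Bethe problem is an optimization over densities. In practice it is commonly replaced by expectation propagation (Minka, 2001; Opper and Winther, 2005), which matches only means and variances. Ruozzi (2017) suggested that EP might also give a lower bound for attractive models, and observed that his methods do not show this.

The EP estimate of the partition function is often very accurate (Kuss and Rasmussen, 2005; Nickisch and Rasmussen, 2008). Opper et al. (2013) expanded its error in the cumulants that EP ignores, and Dehaene and Barthelmé (2015) bounded the error in the moments for smooth, strongly log-concave factors. Neither analysis determines the sign of the error in a strongly coupled multimodal model.

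In this work, we determine that sign for the standard class of continuous ferromagnets, introduced by Ellis et al. (1976). There are two main results.

- Gaussian EP gives a lower bound when the couplings and fields are nonnegative and each site potential is even, with a derivative that is convex on $[0,\infty)$ (Theorem 3.5).
- Neither the convexity condition nor the sign condition on the fields can be dropped (Theorem 3.7).

The proof replaces the site factors by Gaussian ones, one at a time, and optimizes over a tilt at each step. This scheme is modeled on the capacity method of Gurvits (2008), which Straszak and Vishnoi (2017) connected to the Bethe approximation. Their arguments depend on stable polynomials. Ours depends on a multivariate form of the GHS inequality and on a comparison between the marginals of a ferromagnet and the tilted distributions of EP.

## 2 PREREQUISITES

We consider densities on $\mathbb{R}^n$ of the form

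$$\frac1Z\, g(x)\prod_{i=1}^n f_i(x_i),\qquad g(x)=\exp\Big(\tfrac12x^TJx+h^Tx\Big),\qquad f_i=e^{-V_i}, \tag{1}$$

where $J$ is symmetric with zero diagonal and $Z<\infty$. The model is attractive when $J\ge0$ entrywise. All covariances are then nonnegative, by the FKG inequality (Karlin and Rinott, 1980).

### 2.1 The GHS Class

**Definition 2.1.** *The class $\mathcal G$ consists of the even $C^1$ functions $V:\mathbb R\to\mathbb R$ for which $V'$ is convex on $[0,\infty)$.*

Examples are $\lambda x^4$ with $\lambda\ge0$, $|x|^p$ with $p\ge2$, and $\cosh x$. The class is closed under sums and under adding $cx^2$ for any real $c$, so it contains arbitrarily deep double wells. Since $V'(0)=0$, the ratio $V'(x)/x$ is nondecreasing on $(0,\infty)$. Every $V\in\mathcal G$ is therefore a convex function of $x^2$.

We call $V\in\mathcal G$ *tame* if it is smooth and, for some real $\kappa$, every derivative of positive order of $V(x)-\kappa x^2/2$ is bounded. In that case $V(x)\le V(0)+\kappa x^2/2$. It follows that a model with tame potentials has $Z<\infty$ exactly when $\operatorname{diag}(\kappa_i)-J$ is positive definite. A *tame model* is a model with tame potentials, $J\ge0$, and $Z<\infty$.

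### 2.2 The EP Free Energy

Fix means $m_i\in\mathbb R$ and variances $v_i>0$, and let $H(v)=\frac12\log(2\pi ev)$. A *tilt* of variable $i$ is a function

$$q_i(x)=b_i(x-m_i)+c_i(x^2-m_i^2-v_i).$$

For a nonnegative function $f$ of some of the variables, define

$$\Phi(f)=\inf\ \log\int f(x)\exp\Big(\sum_i q_i(x_i)\Big)dx,$$

where the infimum is over tilts of those variables. Let $\Phi^+(f)$ be the same infimum restricted to $b_i\ge0$. If a density $\tau$ has the prescribed moments, Jensen's inequality gives

$$\Phi(f)\ge \mathbb E_\tau\log(f/\tau), \tag{2}$$

with equality when $\tau$ is proportional to a tilted version of $f$. In particular, $\Phi(1)=H(v)$ in one variable.

The EP objective, or negative free energy (Heskes and Zoeter, 2002; Opper and Winther, 2005), and the EP partition function are

$$L(m,v)=\Phi(g)+\sum_i\big[\Phi(f_i)-H(v_i)\big],\qquad \log Z_{\rm EP}=\sup_{m,v}L(m,v).$$

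We recall how this relates to the algorithm. EP maintains site approximations $\tilde f_i$, each the exponential of a quadratic, such that $g\prod_i\tilde f_i$ is proportional to a Gaussian density. Let $\gamma_i$ be the marginals of that density. At a fixed point, each *tilted distribution*, proportional to $f_i\gamma_i/\tilde f_i$, has the same mean $m_i$ and variance $v_i$ as $\gamma_i$. The algorithm then reports the estimate

$$\Big(\int g\prod_i\tilde f_i\Big)\prod_i\int f_i\gamma_i/\tilde f_i .$$

By the equality case of (2), this estimate equals $e^{L(m,v)}$. An upper bound on $Z_{\rm EP}$ therefore applies to every fixed point.

The next lemma allows us to work on bounded intervals.

**Lemma 2.2.** *Let $f:\mathbb R\to(0,\infty)$ be continuous. For large $R$, the infimum defining $\Phi(f1_{[-R,R]})$ is attained at a unique tilt, and it increases to $\Phi(f)$ as $R\to\infty$. The same holds for $\Phi^+$.*

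*Proof.* Take $R>|m|+\sqrt{3v}$. A nonzero tilt has mean zero under the uniform law on $[m-\sqrt{3v},m+\sqrt{3v}]$, so it is positive somewhere in $[-R,R]$. Since $e^q\ge q_+$, homogeneity gives $\int_{-R}^R fe^q\ge\delta\|(b,c)\|$ for some $\delta>0$. The objective is thus strictly convex with compact sublevel sets. If the infima increase to a finite limit, the sublevel sets at that level are nonempty, compact and nested. Apply monotone convergence to a tilt in their intersection. If the limit is infinite, the claim follows from monotonicity of $\Phi$. □

## 3 THE FERROMAGNETIC CASE

### 3.1 Concavity of the Means

The GHS inequality (Griffiths et al., 1970; Ellis et al., 1976) says that the third partial derivatives of $\log Z(h)$ are nonpositive for $h\ge0$. Each mean is therefore concave along nonnegative directions. We need concavity along all directions.

**Theorem 3.1.** *In a tame model, each mean $\partial\log Z/\partial h_k$ is a concave function of $h$ on $[0,\infty)^n$.*

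The proof is in Appendix A. It reduces a positive field to two boundary cases, a zero field and a pinned variable, which is an idea of Ding et al. (2021). We connect these cases by a heat flow. Related correlation inequalities for $\mathcal G$ were recently proved by Abdelghani et al. (2026) and, through a maximum principle, by Ho (2026).

We use Theorem 3.1 to describe the message that a variable receives from the rest of the model. Call a smooth function $F:\mathbb R\to(0,\infty)$ *admissible* if both first partial derivatives of

$$\Lambda(z,t)=\log\big(e^tF(z)+e^{-t}F(-z)\big)$$

are concave on $[0,\infty)^2$. Multiplying $F$ by $e^{a+bx+cx^2}$ changes $\Lambda$ into $\Lambda(z,t+bz)+a+cz^2$, so this preserves admissibility when $b\ge0$.

**Corollary 3.2.** *In a tame model with $h\ge0$, the function*

$$F(x_i)=\int g(x)\prod_{j\ne i}f_j(x_j)\,dx_j$$

*is admissible.*

*Proof.* Delete variable $i$. Add a spin $\sigma\in\{-1,1\}$ and couple it to each $x_j$ with strength $h_j$. Give $x_j$ the field $zJ_{ij}$ and give $\sigma$ the field $t+zh_i$. Since the $f_j$ are even, the log-partition function of this model is $\Lambda(z,t)$.

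Now replace $\sigma$ by a real variable whose site factor is the equal mixture of $\mathcal N(1,1/N)$ and $\mathcal N(-1,1/N)$. Its potential is $Nx^2/2-\log\cosh Nx$ up to a constant, and the resulting model is tame for large $N$. By Theorem 3.1, the derivatives of its log-partition function in $z$ and $t$ are concave on $[0,\infty)^2$. These log-partition functions are convex and converge pointwise to $\Lambda$, so their gradients converge as well. □

### 3.2 A Comparison Inequality

A true marginal is a site factor times an admissible function. A tilted distribution is the same site factor times the exponential of a quadratic. The following theorem says that, at matched moments, the first has lighter tails than the second.

**Theorem 3.3.** *Let $\omega$ be a positive, even, continuous function on $[-R,R]$, let $b\ge0$, and let $F$ be admissible. Suppose that $r_0=\omega e^{bx}$ and $r_1=\omega F$ are probability densities on $[-R,R]$ with*

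$$\mathbb E_{r_1}x^2=\mathbb E_{r_0}x^2,\qquad \mathbb E_{r_1}x\ge\mathbb E_{r_0}x .$$

*Then $\mathbb E_{r_1}V\le\mathbb E_{r_0}V$ for every $V\in\mathcal G$.*

The proof is in Appendix B. As in the classical theory of moment inequalities (Karlin and Studden, 1966), we subtract a suitable quadratic from $V$ and compare signs. The third derivative of $V$ has opposite signs on the two half-lines, so a pointwise comparison does not suffice. We instead pair $z$ with $-z$ and use admissibility to control their combined contribution.

### 3.3 The Lower Bound

We first treat the replacement of a single site factor.

**Lemma 3.4.** *If $F$ is admissible, $V\in\mathcal G$, $m\ge0$ and $v>0$, then*

$$\log\int Fe^{-V}\ \ge\ \Phi^+(F)+\Phi(e^{-V})-H(v).$$

*Proof.* Let $I=[-R,R]$ with $R$ large. For $s\in[0,1]$, set

$$G_1(s)=\Phi^+(Fe^{-sV}1_I),\qquad G_0(s)=\Phi(e^{-sV}1_I).$$

Let $r_1$ and $r_0$ be the densities given by the unique minimizing tilts. These tilts stay in a compact set as $s$ varies, so the envelope theorem gives $G_k'(s)=-\mathbb E_{r_k}V$.

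By the optimality conditions, both densities have second moment $m^2+v$, the mean of $r_0$ is $m$, and the mean of $r_1$ is at least $m$. We can write $r_0=\omega e^{bx}$ with $\omega$ even, and $b\ge0$ because $m\ge0$. The ratio $r_1/\omega$ is admissible. Theorem 3.3 gives $G_1'\ge G_0'$, and hence

$$G_1(1)\ge G_1(0)+G_0(1)-G_0(0).$$

Now $G_1(1)\le\log\int Fe^{-V}$ and $G_0(0)\le H(v)$. Let $R\to\infty$ and apply Lemma 2.2. □

**Theorem 3.5.** *If $J\ge0$, $h\ge0$, and every $V_i$ belongs to $\mathcal G$, then $Z_{\rm EP}\le Z$.*

*Proof.* Fix $(m,v)$. A translation of the variables shows that $\Phi(g)$ equals $\frac12m^TJm+h^Tm$ plus a term that does not depend on $m$. Each $\Phi(f_i)$ is even in $m_i$. Replacing every $m_i$ by $|m_i|$ therefore does not decrease $L$, and we may assume $m\ge0$.

Suppose first that the model is tame, and fix $\epsilon>0$. By Corollary 3.2 and Lemma 3.4, there is a tilt $q_1$ with $b_1\ge0$ such that replacing $f_1$ by $e^{q_1}$ gives a partition function $Z^{(1)}$ with

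$$\log Z^{(1)}+\Phi(f_1)-H(v_1)\le\log Z+\epsilon .$$

Up to a constant factor, the new model has a quadratic potential at variable 1 and the field $h_1+b_1\ge0$. Its partition function is finite, so it is tame. We may thus repeat the step at variables $2,\dots,n$, which gives

$$\log\int g\prod_ie^{q_i}+\sum_i\big[\Phi(f_i)-H(v_i)\big]\le\log Z+n\epsilon .$$

The first term is at least $\Phi(g)$. Letting $\epsilon\to0$ proves the tame case.

In general, let $\kappa_i=\lim_{x\to\infty}V_i'(x)/x\in(-\infty,\infty]$. Where $\kappa_i$ is finite, $V_i(x)\le V_i(0)+\kappa_ix^2/2$. Since $Z<\infty$, Fubini's theorem shows that the block of $\operatorname{diag}(\kappa_i)-J$ on those indices is positive definite.

Let $V_i^N$ be the even function that equals $V_i$ on $[-N,N]$ and whose derivative continues beyond $N$ along a tangent line to $V_i'$, of slope $\kappa_i^N$. Then $V_i^N\in\mathcal G$, $V_i^N\uparrow V_i$, $\kappa_i^N\uparrow\kappa_i$, and $V_i^N-\kappa_i^Nx^2/2$ is Lipschitz. For large $N$, the matrix $\operatorname{diag}(\kappa^N_i)-J$ is positive definite. The corresponding partition functions are then finite and decrease to $Z$, while the corresponding EP objectives are at least $L(m,v)$. It suffices to treat the potentials $V_i^N$.

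Finally, convolve $V_i^N$ with a centered Gaussian of small variance. This changes it by a uniformly small amount. Its second derivative remains even and nondecreasing in $|x|$, so the result is tame. □

The bound does not require EP to converge. Take any densities $\tau_i$ with means $m_i$ and variances $v_i$, and any positive definite correlation matrix $C$. Combining Theorem 3.5 with (2) gives

$$\log Z\ \ge\ \sum_i\mathbb E_{\tau_i}\log\frac{f_i}{\tau_i}+\tfrac12m^TJm+h^Tm+\tfrac12\sum_{i,j}J_{ij}\sqrt{v_iv_j}\,C_{ij}+\tfrac12\log\det C . \tag{3}$$

EP is also used with the couplings divided among several factors, for example one per edge. Write $g=\prod_\alpha g_\alpha$, where each $g_\alpha$ is the exponential of a quadratic with nonnegative cross terms, and let variable $i$ occur in $d_i\ge1$ of these factors. The EP objective for this factorization is $L$ with $\Phi(g)$ replaced by $\sum_\alpha\Phi(g_\alpha)-\sum_i(d_i-1)H(v_i)$.

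**Corollary 3.6.** *Under the conditions of Theorem 3.5, the objective of every such factorization is at most $L(m,v)$, and hence at most $\log Z$.*

*Proof.* Give each $g_\alpha$ its own copies of its variables, and then identify copies one pair at a time. It suffices to show that identifying two copies $x,y$ of variable $i$ lowers $\Phi$ by at most $H(v_i)$.

Choose tilts for which the integral after identification is finite. Apply the same tilts to the other variables before identification, and integrate those variables out. Their precision matrix is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The result is therefore $\exp(p_1(x)+p_2(y)-K(x-y)^2)$, with $p_1,p_2$ quadratic and $K\ge0$. Hence $\Phi$ before identification is at most

$$\Phi(e^{p_1})+\Phi(e^{p_2})=\Phi(e^{p_1+p_2})+H(v_i).$$

The term $\Phi(e^{p_1+p_2})$ is at most the logarithm of the chosen integral. Take the infimum over tilts. □

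### 3.4 Necessity of the Conditions

**Theorem 3.7.** *Let $V$ be an even $C^3$ function with $V''$ bounded below and $V\notin\mathcal G$. There are positive numbers $J_{12},h_1,h_2,c_1,c_2$ such that the two-variable model with*

$$V_1(x)=V(x)+c_1x^2,\qquad V_2(x)=x^4+c_2x^2$$

*has an EP fixed point whose estimate exceeds $Z$. The same conclusion holds with $V(x)=x^4$ and $h_1<0<h_2$.*

The proof is in Appendix C. It makes the leading term in the expansion of Opper et al. (2013) negative and controls the remainder.

## 4 DISCUSSION

First, EP improves on the two standard variational bounds for these models. Taking $C=I$ in (3) gives the naive mean-field bound, and taking Gaussian $\tau_i$ gives the variational Gaussian bound with full covariance. Inequality (3) allows non-Gaussian marginals and Gaussian correlations to be used together, without constructing a joint distribution that has both. When $J\neq0$, a small perturbation of $C=I$ strictly improves the mean-field value.

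Second, Ruozzi (2017, Figure 2) considers a multimodal model with $V_i(x)=|x|^3$, on which the Bethe approximation with Gaussian beliefs deteriorates as the coupling grows. For nonnegative coupling, this model satisfies our hypotheses. By (2) and Corollary 3.6, $Z_{\rm EP}$ lies between that restricted Bethe value and $Z$.

Finally, our results concern bilinear interactions and EP with means and variances of single variables as its statistics. We do not bound the size of the error, and we do not show that the EP iteration converges. It would be interesting to know whether the lower bound persists when covariances are also matched within blocks or along a spanning tree.

## A PROOF OF THEOREM 3.1

Write $\Psi=\log Z$. We show, for every tame model and every $h\ge0$, that all second directional derivatives of $\partial_k\Psi$ at $h$ are nonpositive. We use induction on $n$ and, for fixed $n$, on the number of nonzero entries of $h$. The function $\Psi$ is even, so its third derivatives vanish at $h=0$. We may therefore assume $h_1>0$.

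**The flow.** Let $\widehat\Psi$ be the log-partition function with variable 1 deleted, which is zero if $n=1$. Let $j=(J_{12},\dots,J_{1n})$. For $x\in\mathbb R$, $y\in\mathbb R^{n-1}$, $t\in[0,1]$ and a standard normal $\xi$, define

$$U(0,x,y)=-V_1(x)+\tfrac12x^2+\widehat\Psi(y+xj),\qquad U(t,x,y)=\log\mathbb E\,e^{U(0,x+\sqrt t\xi,y)} .$$

For $t>0$, we have $\partial_tU=\frac12(U_{xx}+U_x^2)$ and

$$U(t,x,y)=\Psi_t(x/t,y)-\frac{x^2}{2t}-\tfrac12\log(2\pi t). \tag{4}$$

Here $\Psi_t$ belongs to the tame model with first potential $V_1(x)+(1/t-1)x^2/2$. In particular, $\Psi_1=\Psi$.

The derivatives of $U$ in $(x,y)$ of each order two or higher are bounded and continuous on $[0,1]\times\mathbb R^n$. To see this, write $e^U$ as an integral over $(\xi,x_2,\dots,x_n)$. The quadratic form in that integral is $\operatorname{diag}(\kappa_i)-J$ evaluated at $(\sqrt t\xi,x_2,\dots,x_n)$, plus $(1-t)\xi^2$. It is positive definite uniformly in $t$. Completing the square expresses $U$ as a quadratic plus the logarithm of a Gaussian expectation of $e^{\Gamma}$, where all derivatives of $\Gamma$ in $(x,y)$ are bounded. The derivatives of this logarithm are sums of joint cumulants of bounded variables.

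**The equation for the third derivatives.** Fix $y=(h_2,\dots,h_n)$ and $w\in\mathbb R^{n-1}$. For $a\in\mathbb R$, put $D=a\partial_x+w\cdot\nabla_y$ and

$$W_k(t,x,a)=D^2\partial_kU,$$

where $\partial_1=\partial_x$ and $\partial_2,\dots,\partial_n$ are the derivatives in $y$. Since $\partial_aW_k=2D\,\partial_x\partial_kU$, differentiating the equation for $U$ gives

$$\partial_tW_k=\tfrac12\partial_x^2W_k+U_x\,\partial_xW_k+(DU_x)\,\partial_aW_k+(\partial_kU_x)\,W_1 . \tag{5}$$

We claim that $W_k\le0$ for $x\ge0$. At $x=0$ and $t>0$, this follows from (4) and the inner induction hypothesis. At $t=0$, the function $W_k$ is a nonnegative combination of second derivatives, in the direction $w+aj$, of the functions $\partial_l\widehat\Psi$ at $y+xj\ge0$. For $k=1$ there is also the term $-a^2V_1'''(x)\le0$. The outer induction hypothesis thus gives $W_k(0,x,a)\le0$.

For the remaining points $(t,x,a)$, start the process

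$$dX_s=U_x\,ds+dB_s,\qquad dA_s=(A_sU_{xx}+w\cdot\nabla_yU_x)\,ds$$

at $(x,a)$, where $B$ is a Brownian motion and the coefficients are evaluated at $(t-s,X_s,y)$. Stop it when $X_s=0$ or $s=t$. The drift of $X$ is Lipschitz, and $A_s$ is bounded. Hence each process $W_k(t-s,X_s,A_s)$ is bounded, and its terminal value is nonpositive.

By (5) and Itô's formula, $\exp(\int_0^sU_{xx})\,W_1$ is a martingale. This proves $W_1\le0$ throughout the region $x\ge0$. For $k\ge2$, the FKG inequality and (4) give $\partial_kU_x\ge0$. The last term of (5) is then nonpositive, so $W_k$ is a submartingale along the process. This proves the claim.

Take $t=1$ and $x=h_1$. Since the direction $(a,w)$ is arbitrary, the induction is complete. □

## B PROOF OF THEOREM 3.3

Write $\log F=\phi+\eta$, with $\phi$ even and $\eta$ odd. Then

$$\Lambda(z,t)=\phi(z)+\log\big(2\cosh(\eta(z)+t)\big).$$

Let $\psi(z)=\Lambda(z,0)$. Admissibility has three consequences on $[0,\infty)$.

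1. *The function $\eta$ is nonnegative, concave and nondecreasing.* Concavity of $\partial_t\Lambda=\tanh(\eta+t)$ in $t\ge0$ forces $\eta\ge0$. Concavity in the direction $(1,-\eta'(z))$ forces $\eta''\le0$. A nonnegative concave function on a half-line is nondecreasing.

2. *The function $(\log F)'$ is concave.* It is the limit of $\partial_z\Lambda$ as $t\to\infty$.

3. *We have $\psi'''\le(\eta'^2\operatorname{sech}^2\eta)'$.* At $t=0$, the second derivative of $\Lambda$ in a fixed direction $(1,-A)$ is $\phi''+\eta''\tanh\eta+(\eta'-A)^2\operatorname{sech}^2\eta$. Its derivative in $z$ is nonpositive. Taking $A=\eta'(z)$ at the point in question gives $(\phi''+\eta''\tanh\eta)'\le0$, which is the assertion.

For $z\ge0$, define

$$d_\pm(z)=F(\pm z)-e^{\pm bz},\qquad \ell_\pm(z)=\phi(z)\pm(\eta(z)-bz),\qquad \ell(z)=\psi(z)-\log(2\cosh bz).$$

Then $d_\pm$ has the sign of $\ell_\pm$, the sum $d_++d_-$ has the sign of $\ell$, and $\ell$ lies between $\ell_+$ and $\ell_-$.

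It suffices to find $\lambda\ge0$ and $W(z)=V(z)-A-Bz^2$ such that

$$S(z):=d_+(z)\big(W(z)+\lambda z\big)+d_-(z)\big(W(z)-\lambda z\big)\le0\qquad\text{on }[0,R]. \tag{6}$$

Indeed, integrating (6) against $\omega$ gives $\mathbb E_{r_1}V-\mathbb E_{r_0}V\le-\lambda(\mathbb E_{r_1}x-\mathbb E_{r_0}x)\le0$.

Let $z_*=\sup\{z\ge0:\eta(z)\ge bz\}\in[0,\infty]$. By concavity, $\eta\ge bz$ up to $z_*$. For $z\ge z_*$ we have $\eta\le bz$, $\eta'\le b$, and $\ell_+\le\ell\le\ell_-$.

### B.1 The Signs of $d_+$ and $d_-$

**Lemma B.1.** *The ratio $\ell'(z)/z$ is nonincreasing for $0<z\le z_*$.*

*Proof.* Fix such a $z$ and let $\bar b=\eta(z)/z$, so that $\bar b\ge b$ and $\bar b\ge\eta'(z)$. Both $\eta'$ and $\eta'\operatorname{sech}^2\eta$ are nonincreasing. Chebyshev's integral inequality therefore gives $\int_0^z\eta'^2\operatorname{sech}^2\eta\ge\bar b\tanh\eta(z)$. By consequence 3 and integration by parts,

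$$\psi'(z)-z\psi''(z)=-\int_0^zy\psi'''(y)\,dy\ \ge\ \int_0^z\eta'^2\operatorname{sech}^2\eta\;-\;z\eta'(z)^2\operatorname{sech}^2\eta(z)\ \ge\ \bar b\,k(\bar bz),$$

where $k(t)=\tanh t-t\operatorname{sech}^2t$ is nonnegative and increasing for $t\ge0$. The corresponding expression for $\log\cosh bz$ equals $b\,k(bz)$. Hence $\ell'-z\ell''\ge0$. □

Call $z$ a *return point* if $\ell(z)<0<\ell'(z)$ and $\ell$ is positive somewhere in $[0,z)$. Every return point exceeds $z_*$, since otherwise Lemma B.1 would make $\ell$ increasing on $[0,z]$.

**Lemma B.2.** *Let $z$ be a return point.*

*(i) The function $\ell_-$ is nondecreasing on $[z_*,z]$.*

*(ii) If $\ell_+(y)<0$ for some $y\in[z_*,z]$, then $\ell_+<0$ on $[y,z]$.*

*(iii) If $z_*>0$, then $\ell_+$ and $\ell_-$ are negative on $[0,z_*]$.*

*Proof.* We restrict $\Lambda$ to the segment from $(0,bz)$ to $(z,0)$. Put $\vartheta=\tanh bz$, and for $0\le y\le z$ define

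$$\begin{aligned}
T(y)&=\tanh\big(\eta(y)+b(z-y)\big),\\
M(y)&=(\partial_1\Lambda)\big(y,b(z-y)\big)-b\vartheta=\phi'(y)+\eta'(y)T(y)-b\vartheta,\\
\Theta(y)&=\Lambda\big(y,b(z-y)\big)-\log(2\cosh bz)=\log\Big(\tfrac{1+\vartheta}2e^{\ell_+(y)}+\tfrac{1-\vartheta}2e^{\ell_-(y)}\Big).
\end{aligned}$$

By admissibility, $M$ is concave. Its endpoint values are $M(0)=(\eta'(0)-b)\vartheta$ and $M(z)=\ell'(z)>0$. We also have $\Theta(z)=\ell(z)$ and

$$\Theta'=M+b(\vartheta-T).$$

On $[z_*,z]$, the function $\vartheta-T$ is nonnegative and nondecreasing.

(i) Let $\delta=\max(b-\eta'(0),0)$. By concavity, $M\ge-\delta\vartheta$. On $[z_*,z]$ we have $b-\eta'\ge\delta$, and so

$$\ell_-'=M+b(1+\vartheta)-\eta'(1+T)\ge M+(b-\eta')(1+\vartheta)\ge0 .$$

(ii) On $[z_*,z]$ we have $\ell_-\ge\ell_+$ and $\ell_-'\ge\ell_+'$. Hence $\Theta\ge\ell_+$ and $\Theta'\ge\ell_+'$ there. For $z_*\le y\le y'\le z$, concavity gives $M(y')\ge\min(M(y),0)$, and therefore $\Theta'(y')\ge\min(\Theta'(y),0)$. If $\ell_+'(y)\ge0$, it follows that $\Theta$ is nondecreasing on $[y,z]$, so

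$$\ell_+(y)\le\Theta(y)\le\ell(z)<0 .$$

Thus $\ell_+$ cannot reach zero from below on $[z_*,z]$.

(iii) Here $\eta'(0)\ge b$, so $M\ge0$ throughout. For $y\in[z_*,z]$ and $t=b(z-y)$, we have

$$M(y)=\ell_+'(y)+\big(1-\tanh(by+t)\big)\left[b-\eta'(y)\,\frac{1+e^{2by+2t}}{1+e^{2\eta(y)+2t}}\right].$$

The same expression with $t=0$ equals $\ell'(y)$. Both factors of the product are nonincreasing in $t$. Consequently $\ell'(y)\ge M(y)\ge0$ whenever the bracket is nonnegative. This is the case at $y=z_*$, where the fraction equals one. It is also the case when $\ell_+'(y)\le0$, because $M(y)\ge0$.

In particular $\ell'(z_*)\ge0$, so $\ell$ is nondecreasing on $[0,z_*]$ by Lemma B.1. Since $\Theta'\ge0$ on $[z_*,z]$,

$$\ell_+(z_*)=\ell(z_*)=\Theta(z_*)\le\ell(z)<0 .$$

The positive value of $\ell$ must then occur in $(z_*,z)$. Hence $\ell'(y)<0$ for some $y\in(z_*,z)$, and the preceding paragraph forces $\ell_+'(y)>0$. The function $\ell_+'$ is concave by consequence 2, and $\ell_+'(0)=\eta'(0)-b\ge0$. So $\ell_+$ is nondecreasing on $[0,z_*]$, and on that interval $\ell_-\le\ell_+\le\ell_+(z_*)<0$. □

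### B.2 Choosing the Quadratic

Suppose first that $[0,R]$ contains no return point. Then there is an interval on which $\ell\ge0$ and outside which $\ell\le0$. Take $\lambda=0$ and let $W$ vanish at the ends of this interval. Since $V$ is convex in $z^2$, we have $W\le0$ inside and $W\ge0$ outside, which gives (6). If $\ell$ is nowhere positive, equality of the masses gives $\ell\equiv0$, and any $W$ will do.

Otherwise, let $z_2$ be the supremum of the return points in $[0,R]$. Then $z_2>z_*$, and in particular $b>0$. Beyond $z_2$, the function $\ell$ cannot increase while it is negative. So there is $z_3\in[z_2,R]$ with $\ell\ge0$ on $(z_2,z_3)$ and $\ell\le0$ on $(z_3,R)$.

Lemma B.2 gives $z_1\in[0,z_2)$ such that $d_+\le0\le d_-$ on $[z_1,z_2]$ and one of the following holds.

- (a) $z_*=0$ and $\ell\ge0$ on $[0,z_1]$.
- (b) $d_+\le0$ and $d_-\le0$ on $[0,z_1]$.

Indeed, if $z_*=0$ and $\ell(0)\ge0$, take $z_1=\inf\{z:\ell_+(z)<0\}$, which gives (a). In all other cases, $\ell_\pm<0$ on $[0,z_*]$, and $\ell_+$ stays negative on $[0,z_2)$. Take $z_1$ to be the first zero of $\ell_-$, which exists because $\ell$ is positive somewhere before $z_2$. This gives (b).

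Let $W_0=V-A-Bz^2$ vanish at $z_2$ and $z_3$, with a double zero if they coincide. By convexity in $z^2$, $W_0(z_1)\ge0$. Put $\theta=\tanh bz_3\in(0,1)$ and

$$W(z)=W_0(z)-\lambda\theta\,\frac{z^2+z_2z_3}{z_2+z_3},\qquad P(z)=W(z)+\lambda\theta z=W_0(z)-\lambda\theta\,\frac{(z-z_2)(z-z_3)}{z_2+z_3}.$$

Choose $\lambda\ge0$ so that $P(z_1)=0$ in case (a), and so that $W(z_1)=\lambda z_1$ in case (b). In both cases, $P(z_1)\ge0$ and $W(z_1)\le\lambda z_1$.

The quotient $P(z)/((z-z_2)(z-z_3))$ is a second divided difference of $P$. It is nondecreasing on $[0,\infty)$ because $P'$ is convex. Hence

$$P\ge0\ \text{ on }[z_1,z_2],\qquad P\le0\ \text{ on }[z_2,z_3],\qquad P\ge0\ \text{ on }[z_3,R],$$

and $P\le0$ on $[0,z_1]$ in case (a).

The function $W-\lambda z$ is convex in $z^2$ and nonpositive at $z_1$ and $z_2$, so it is nonpositive between them. In case (b) it vanishes at $z_1$, so it is nonnegative on $[0,z_1]$.

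We now verify (6).

- On $[z_1,z_2]$, we have $W-\lambda z\le0\le P\le W+\lambda z$ and $d_+\le0\le d_-$. Both terms of $S$ are nonpositive.
- On $[0,z_1]$ in case (b), we have $W\pm\lambda z\ge0$ and $d_\pm\le0$. Again both terms are nonpositive.

All remaining points satisfy $z\ge z_*$. There $\eta\le bz$ gives $d_+-d_-\le(d_++d_-)\tanh bz$, and so

$$S\le(d_++d_-)\,(W+\lambda z\tanh bz).$$

- On $(z_2,z_3)$, and on $[0,z_1]$ in case (a), the first factor is nonnegative and the second is at most $P\le0$.
- On $(z_3,R)$, the first factor is nonpositive and the second is at least $P\ge0$.

By continuity, (6) holds on all of $[0,R]$. □

## C PROOF OF THEOREM 3.7

Put $U_1=V$, $U_2(x)=x^4$, and $a_2=1$. For the first assertion, choose $a_1>0$ with $V'''(a_1)<0$. For the second, take $a_1=-1$. In both cases, $U_1'''(a_1)<0<U_2'''(a_2)$.

For small $\epsilon>0$, let

$$k_i(x)\propto\exp\Big(U_i'(a_i)(x-a_i)+\tfrac12\big(U_i''(a_i)-\epsilon^{-2}\big)(x-a_i)^2\Big),$$

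normalized so that $p_i=e^{-U_i}k_i$ is a probability density. In the variable $y=(x-a_i)/\epsilon$, this density is proportional to $\exp(-y^2/2-R_i(\epsilon y))$, where

$$R_i(w)=U_i'''(a_i)w^3/6+o(w^3)\quad\text{as }w\to0,\qquad R_i(w)\ge-Kw^2\quad\text{for all }w.$$

The region $|y|>1/\epsilon$ contributes an exponentially small amount to each moment. Dominated convergence on the rest shows that $y$ has variance $1+o(1)$ and skewness

$$s_i=-\epsilon^3U_i'''(a_i)+o(\epsilon^3).$$

Let $\gamma_i$ be the Gaussian density with the mean and variance of $p_i$. Fix $\epsilon$ so small that:

- $s_1s_2<0$;
- $p_i/\gamma_i\in L^2(\gamma_i)$;
- in $\log k_i$, the coefficient of $x^2$ is negative and the coefficient of $x$ has the sign of $a_i$.

Let $\gamma^\rho$ be the bivariate Gaussian with marginals $\gamma_1,\gamma_2$ and correlation $\rho>0$. Consider the model

$$\gamma^\rho(x_1,x_2)\prod_{i=1}^2\frac{k_i(x_i)}{\gamma_i(x_i)}\,e^{-U_i(x_i)} .$$

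For small $\rho$, this is a constant multiple of a model of the stated form. A constant factor affects $Z$ and the EP estimate equally, and moving diagonal quadratic terms into the site factors changes neither.

Approximate $e^{-U_i}$ by $\gamma_i/k_i$. The resulting Gaussian is $\gamma^\rho$, and the tilted distributions are the $p_i$. This is an EP fixed point, and its estimate is $1$.

The coefficients of $p_i/\gamma_i$ in the orthonormal Hermite basis are square summable and begin with $1,0,0,s_i/\sqrt6$. Mehler's formula gives

$$Z=\mathbb E_{\gamma^\rho}\Big[\frac{p_1}{\gamma_1}\,\frac{p_2}{\gamma_2}\Big]=1+\frac{s_1s_2}{6}\rho^3+O(\rho^4),$$

which is less than $1$ for small $\rho>0$. □
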